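\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global Observer Design for Linear Observed Systems on Connected Lie Groups via Output Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear observed system has group-affine dynamics, and its output is the action of the state on a fixed point. Liu and Shen obtained global exponential stability (GES) for a class of such systems, under a boundedness hypothesis and a rank condition that is stronger than observability. We show that every linear observed system on a connected Lie group, with any smooth output action, maps into a linear time-varying system whose coefficients depend on the measured output. For a constant drift we design a Kalman filter with a barrier weight, followed by a reconstruction on the group. If the system is observable, this observer is GES at any prescribed rate in the metric of the embedding, with overshoot at most $4$, for all locally bounded inputs and all trajectories. An invariant version has bounded gains and attains the same rate in the Riemannian distance, with a constant that depends on the initial error. No estimator attains all rates in that distance without observability. For input-dependent drifts we give an observer without forgetting that is GES whenever any causal estimator is. These statements assume exact, bias-free data and a globally solved reconstruction problem. The filter also tolerates small noise when the trajectory and the input are bounded.
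\end{abstract}

\section{Introduction}

Linear observed systems on groups \cite{LoS} include attitude estimation, inertial navigation and the other two-frame systems of \cite{TFG}. Their invariant error evolves independently of the trajectory. This property underlies the local stability of the invariant extended Kalman filter (InEKF), whose main hypothesis is observability of the linearized error system \cite{InEKF}. It is natural to ask whether observability also suffices for global exponential stability (GES).

Several approaches go beyond local convergence. Synchronous observers \cite{AutoError,Sync} can converge almost globally, which is the topological limit for continuous error dynamics on groups such as $\SO(3)$ \cite{Bhat}. Hybrid observers achieve GES for landmark navigation \cite{Hybrid}. Observers in the ambient matrix space achieve GES for invariant kinematics when the measurements determine the state at each instant \cite{Chang}. The minimum-energy filter of \cite{MinEnergy} is global, but it needs a model that is linear in ambient coordinates and excludes nonlinear output actions.

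The closest work is that of Liu and Shen \cite{LS}. They consider a matrix group $G\subset\mathrm{GL}(d_y,\R)$ and the system
\begin{equation}\label{eq:LSclass}
\dot\chi=A\chi-\chi A+\chi u,\qquad y=\chi^{-1}d,\qquad d\in\R^{d_y\times M},
\end{equation}
where $u\in\g$, $A$ is constant and $e^{tA}$ normalizes $G$. With $\K=[d,Ad,\dots,A^{d_y-1}d]$, the matrix $\chi^{-1}\K$ obeys a linear time-varying (LTV) equation. They estimate it by a Kalman filter and recover $\chi$ by a global optimization. Their main result \cite[Th.~2]{LS} is GES in the metric $\|\hat\chi^{-1}-\chi^{-1}\|_F$ under two hypotheses: the fundamental matrix of $\dot\psi=(A-u)\psi$ and its inverse are bounded, and $\rank\K=d_y$. They note that this rank condition can be stricter than that of the InEKF, and that a ready-made GES design for general linear observed systems is missing.

We remove both hypotheses and the restriction to \eqref{eq:LSclass}. Our embedding uses the output together with the drift expressed in the body frame. The latter obeys a linear equation on every Lie group, and the derivative of the output is affine in it. The contributions are as follows, for a connected group and exact data.
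\begin{itemize}
\item Every linear observed system maps into an LTV system with output injection (Theorem~\ref{th:embedding}). For a constant drift, this LTV system is observable exactly under the rank condition of the InEKF. Without output injection an embedding need not exist.
\item For a constant drift, a barrier-weighted Kalman filter with reconstruction is GES at any prescribed rate, in the metric of the embedding, as soon as the system is observable. Inputs need only be locally bounded. An invariant version converges at the same rate in the Riemannian distance, and observability is necessary for all rates to be attainable there (Theorem~\ref{th:main}).
\item For an input-dependent drift and any metric inducing the topology of the group, a finite-dimensional observer without forgetting is GES whenever some causal estimator is (Theorem~\ref{th:general}).
\item For \eqref{eq:LSclass} with $\rank\K=d_y$, we obtain the conclusion of \cite[Th.~2]{LS} in its own metric, at any rate and without the boundedness hypothesis. For two-frame systems, observability can replace this rank condition (Propositions~\ref{prop:LS} and~\ref{prop:TFG}).
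\end{itemize}
As in \cite{LS}, the reconstruction is an optimization on the group that must be solved globally. Input biases are not treated.

Some ingredients are classical. Kalman-like observers with forgetting for state-affine systems go back to \cite{Hammouri}, and immersions into such systems are studied in \cite{Besancon}; see \cite{Algebraic} for a recent design. A gain that grows near a barrier is the idea of funnel control \cite{Funnel}, which we apply to the Riccati matrix instead of an output error. Observability tests of the form used here are due to Ayala, Hacibekiro\u{g}lu and Kizil \cite{Ayala}. The auxiliary trajectory of our invariant observer follows the synchronous designs \cite{AutoError,MinEnergy}, and Theorem~\ref{th:general} uses the parametrization by initial conditions of \cite{GPEBO}.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:embedding} constructs the embedding and Section~\ref{sec:observer} the observers. Section~\ref{sec:applications} contains applications. The proofs are in the Appendix.

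\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $G$ be a connected Lie group of dimension $n$ with identity $I$, and identify its Lie algebra $\g$ with $\R^n$. Products of group elements with tangent vectors denote translations.

Let $|X|_G$ be the distance from $I$ to $X$ in the left-invariant Riemannian metric. Its sublevel sets are compact, and
\[
\varrho(\chi_1,\chi_2):=|\chi_1\chi_2^{-1}|_G
\]
is the right-invariant Riemannian distance.

\subsection{Group-Linear Fields and Cocycles}

A smooth vector field $g$ on $G$ is \emph{group-linear} if $g(\chi_1\chi_2)=g(\chi_1)\chi_2+\chi_1g(\chi_2)$. Equivalently, $c(\chi):=\chi^{-1}g(\chi)\in\g$ is a \emph{cocycle}:
\begin{equation}\label{eq:cocycle}
c(\chi_1\chi_2)=\Ad_{\chi_2}^{-1}c(\chi_1)+c(\chi_2).
\end{equation}
Let $D:\g\to\g$ be the differential of $c$ at $I$. Differentiating \eqref{eq:cocycle} at $I$ in each argument gives, for $v\in\g$,
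\begin{equation}\label{eq:dc}
\mathrm{d}c_\chi(\chi v)=Dv+[c(\chi),v],\qquad \mathrm{d}c_\chi(v\chi)=\Ad_\chi^{-1}Dv .
\end{equation}
Since $\chi v=(\Ad_\chi v)\chi$, it follows that
\begin{equation}\label{eq:conj}
\Ad_\chi\,(D+\ad_{c(\chi)})=D\,\Ad_\chi .
\end{equation}
By \eqref{eq:dc} and connectedness, $D$ determines $c$. The cocycles therefore form a vector space of dimension at most $n^2$.

\subsection{Linear Observed Systems}

Let $G$ act smoothly from the left on an embedded submanifold $Y\subset\R^m$, and fix $d\in Y$. The action need not be linear. Several measurements are handled by taking a product for $Y$. We study
\begin{equation}\label{eq:sys}
\dot\chi=g_t(\chi)+\chi u,\qquad y=\chi^{-1}\cdot d ,
\end{equation}
where the \emph{drift} $g_t$ is a known group-linear field with cocycle $c_t$ and differential $D_t$. Throughout, $u(t)\in\g$ and $D_t$ are measurable and locally bounded. If $g_t$ does not depend on $t$, we call the drift \emph{constant} and write $g,c,D$.

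Every group-affine field has the form in \eqref{eq:sys} \cite{InEKF}. Systems of the opposite type, $\dot\chi=g_t(\chi)+u\chi$ with $y=\chi\cdot d$, become \eqref{eq:sys} under $\chi\mapsto\chi^{-1}$, $u\mapsto-u$.

We use two standard facts \cite{InEKF,LoS}. For two solutions with the same inputs, $X=\chi_1\chi_2^{-1}$ obeys $\dot X=g_t(X)$. The flow $\varphi_t$ of this equation consists of automorphisms of $G$, and
\begin{equation}\label{eq:loglin}
\varphi_t(\exp v)=\exp(\Lambda_tv),\qquad \dot\Lambda_t=D_t\Lambda_t,\quad\Lambda_0=I .
\end{equation}

For $y\in Y$ define linear maps $\g\to\R^m$ by
\[
B(y)v:=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\exp(-sv)\cdot y,\qquad H:=B(d).
\]
For a linear action, $B(y)v=-vy$. The pair $(D_t,H)$ is the linearized error system of the InEKF.

\section{Introductory Examples}\label{sec:examples}

\subsection{Phase and Frequency}\label{subsec:phase}

Let $G=\SO(2)\times\R$, with $\dot\theta=\omega+u_1$, $\dot\omega=u_2$ and $y=e^{-\mathrm i\theta}\in\mathbb C\cong\R^2$. This is an observable system of the form \eqref{eq:sys}, with a constant drift and a linear action.

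It has no LTV embedding in the sense of \cite{LS}. Indeed, for $u=0$ its outputs $e^{-\mathrm i(\theta_0+\omega t)}$ span an infinite-dimensional space, whereas the outputs of an LTV system under one fixed input span a finite-dimensional space. However,
\[
\dot y=-\mathrm i\,y\,(\omega+u_1),\qquad\dot\omega=u_2
\]
is linear once the factor $y$ on the right is treated as a measured coefficient.

\subsection{Attitude on a Rotating Earth}

Let $\dot R=-\Omega^\times R+R\omega^\times$ on $\SO(3)$ and $y=R^\top d$, where $\Omega$ is the Earth rate. With $x=R^\top\Omega$,
\[
\dot y=(x-\omega)\times y,\qquad\dot x=-\omega\times x .
\]
Again the system is linear if $y$ is treated as a coefficient, and $(y,x)$ determines $R$ when $d\times\Omega\ne0$. Estimating the Earth rate in the body frame together with the attitude is the approach of \cite{Batista}. In both examples the additional state is, up to an affine change, the cocycle $c(\chi)$.

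\section{LTV Embedding with Output Injection}\label{sec:embedding}

\subsection{The Embedded System}

For cocycles $c,c'$ with differentials $D,D'$, put
\[
\{c,c'\}:=Dc'-D'c+[c,c'].
\]
This is again a cocycle (Appendix~\ref{app:embedding}). We can therefore choose $q\le n^2$ cocycles $c_1,\dots,c_q$, with differentials $D_1,\dots,D_q$, such that
\[
c_t=\sum_j\alpha_j(t)c_j,\qquad\{c_k,c_j\}=\sum_l\gamma_{kj}^lc_l
\]
for known locally bounded $\alpha_j$ and constants $\gamma^l_{kj}$. For a constant drift we take $q=1$, $c_1=c$ and $\gamma_{11}^1=0$. Define
\[
\pi(\chi):=\big(\chi^{-1}\cdot d,\ c_1(\chi),\dots,c_q(\chi)\big)\in\R^{m+qn}.
\]

\begin{theorem}\label{th:embedding}
Every solution of \eqref{eq:sys} exists for all $t\ge0$, and $z=(y,\xi_1,\dots,\xi_q)=\pi(\chi)$ satisfies
\begin{equation}\label{eq:emb}
\begin{aligned}
\dot y&=B(y)\Big(u+\sum_j\alpha_j\xi_j\Big),\\
\dot\xi_k&=(D_t-\ad_u)\xi_k+\sum_{j,l}\alpha_j\gamma_{kj}^l\xi_l+D_ku .
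\end{aligned}
\end{equation}
Thus $\dot z=Fz+f$ and $y=Cz$, where $C=[I\ \ 0]$ and $F,f$ depend only on the inputs and the measured output. For a constant drift, $z=(y,\xi)\in\R^{m+n}$ and
\begin{equation}\label{eq:Ff}
F=\begin{bmatrix}0&B(y)\\0&D-\ad_u\end{bmatrix},\qquad f=\begin{bmatrix}B(y)u\\Du\end{bmatrix}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:embedding}.\end{proof}

\subsection{Observability of the Embedded System}

In this subsection the drift is constant. Let
\[
S:=\{X\in G:\ X\cdot d=d,\ c(X)=0\}
\]
be the set of equilibria of the drift that fix $d$.

\begin{assumption}\label{as:obs}
The pair $(D,H)$ is observable and $S=\{I\}$.
\end{assumption}

When $(D,H)$ is observable, let $\nu\le n$ be the least integer with $\bigcap_{k<\nu}\ker HD^k=0$. Let $\Phi$ be the transition matrix of $F$, and let
\[
\mathcal O(t,\delta):=\int_{t-\delta}^t\Phi(s,t)^\top C^\top C\,\Phi(s,t)\,\mathrm ds .
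\]

\begin{lemma}\label{lm:gramian}
If $(D,H)$ is not observable, then $\mathcal O(t,\delta)$ is always singular. If $(D,H)$ is observable, then for each compact $\mathcal G\subset G$ and each $\bar u>0$ there are $\kappa,\delta_0>0$ such that
\[
\mathcal O(t,\delta)\succeq\kappa\,\delta^{2\nu+1}I
\]
whenever $0<\delta\le\delta_0$ and the solution satisfies $\chi\in\mathcal G$, $\|u\|\le\bar u$ on $[t-\delta,t]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gramian}.\end{proof}

\begin{lemma}\label{lm:obs}
The map $\pi$ is injective if and only if $S=\{I\}$, and it is then an immersion. For any input and any interval of positive length, Assumption~\ref{as:obs} holds if and only if distinct solutions have distinct outputs on that interval.
\end{lemma}
\begin{proof}See Appendix~\ref{app:obs}.\end{proof}

Assumption~\ref{as:obs} is therefore exactly observability of \eqref{eq:sys}; compare \cite{Ayala}. Under it,
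\[
\varrho_\pi(\chi_1,\chi_2):=\|\pi(\chi_1)-\pi(\chi_2)\|
\]
is a metric on $G$. Since $\pi$ is an injective immersion, $\varrho_\pi$ and $\varrho$ are Lipschitz equivalent on each compact set. We do not assume that $\pi(G)$ is closed or that $\pi^{-1}$ is continuous.

\section{Global Observer Design Using the Embedding}\label{sec:observer}

\subsection{Observer Structure}

Let the drift be constant. Fix a rate $\mu>0$ and a positive integer $N$, and let $\mathcal P=\{P=P^\top:0\prec P\prec I\}$. The filter is
\begin{align}
\dot{\hat z}&=F\hat z+f+r(P)\,PC^\top(y-C\hat z),\label{eq:filter}\\
\dot P&=2\lambda P+FP+PF^\top-r(P)\,PC^\top CP,\label{eq:riccati}
\end{align}
with $P\in\mathcal P$ and
\[
\lambda:=\mu+\|F\|,\qquad r(P):=\operatorname{tr}\big((I-P)^{-N}\big)\ge1 .
\]
The measurement weight $r$ grows when an eigenvalue of $P$ approaches $1$. This mechanism takes the place of uniform observability. Given an initial guess $\hat\chi_0\in G$, we use the filter in two ways.

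\emph{Direct observer.} Run \eqref{eq:filter}--\eqref{eq:riccati} from $\hat z(0)=\pi(\hat\chi_0)$ and $P(0)=\frac9{16}I$. Take any $\hat\chi(t)\in G$ with
\begin{equation}\label{eq:recon}
\|\hat z-\pi(\hat\chi)\|\le\inf_{X\in G}\|\hat z-\pi(X)\|+\sigma(t),\qquad
\sigma(t):=e^{-\mu t}\Big(\int_0^t\|y-C\hat z\|^2\mathrm ds\Big)^{1/2}.
\end{equation}
An exact minimizer always qualifies. The tolerance $\sigma$ covers the case in which the infimum is not attained.

\emph{Invariant observer.} Write $\hat z=(\hat y,\hat\xi)$ and add a state $\bar\chi\in G$ with
\begin{equation}\label{eq:ref}
\dot{\bar\chi}=g(\bar\chi)+\bar\chi u+\hat\xi\bar\chi,\qquad\bar\chi(0)=\hat\chi_0 .
\end{equation}
Run \eqref{eq:filter}--\eqref{eq:riccati} with $(u,y)$ replaced everywhere by $(-\hat\xi,\ \bar\chi\cdot y)$, from $\hat z(0)=\pi(I)$ and $P(0)=\frac9{16}I$. The estimate is
\begin{equation}\label{eq:recon2}
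\hat\chi=\hat E\bar\chi,\qquad
\hat E\in\mathop{\arg\min}_{X\in G}\Big(\|\hat z-\pi(X)\|+e^{-\mu t}|X|_G\Big).
\end{equation}
The minimum exists because the cost is continuous and has compact sublevel sets.

In both observers the reconstruction is not fed back. It may be discontinuous, so the obstruction of \cite{Bhat} does not apply.

\subsection{Global Properties for a Constant Drift}

The next lemma shows that $P$ stays away from the barrier. It holds for any LTV pair.

\begin{lemma}\label{lm:barrier}
Let $F$ be measurable on $[0,T)$, $T\le\infty$, with $\|F\|\le L$. Let $\|C\|\le1$, $P(0)\in\mathcal P$ and $\ell:=2\mu+4L$. Suppose that some $\delta>0$ satisfies
\begin{equation}\label{eq:barriercond}
2\ell\delta<1-\|P(0)\|,\qquad
\mathcal O(t,\delta)\succ2e^{\ell\delta}(2\ell\delta)^NI\quad(\delta\le t<T).
\end{equation}
Then the solution of \eqref{eq:riccati} exists on $[0,T)$. It stays in a compact subset of $\mathcal P$ that depends only on $P(0),\mu,N,L$ and $\delta$.
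\end{lemma}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

\begin{theorem}\label{th:main}
Let the drift be constant. Suppose that Assumption~\ref{as:obs} holds, and let $\mu>0$ and $N\ge2\nu+2$. Then, for every locally bounded input and every solution of \eqref{eq:sys}, both observers are defined for all $t\ge0$ and have the following properties.
\begin{enumerate}
\item[(a)] From any $\hat z(0)$ and any $P(0)\in\mathcal P$, the error $\tilde z=\hat z-\pi(\chi)$ of the filter \eqref{eq:filter}--\eqref{eq:riccati} satisfies
\[
\|\tilde z(t)\|\le\|P(0)^{-1}\|^{1/2}e^{-\mu t}\|\tilde z(0)\| .
\]
The direct observer is GES: for all $\hat\chi_0\in G$,
\begin{equation}\label{eq:ges}
\varrho_\pi(\hat\chi(t),\chi(t))\le4\,e^{-\mu t}\varrho_\pi(\hat\chi_0,\chi(0)).
\end{equation}
\item[(b)] For each $R>0$ there is a constant $k_R$, independent of the input and of the true trajectory, with the following property. If $\varrho(\hat\chi_0,\chi(0))\le R$, then the invariant observer satisfies $r(P(t))\le k_R$ and
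\begin{equation}\label{eq:kexp}
\varrho(\hat\chi(t),\chi(t))\le k_R\,e^{-\mu t}\varrho(\hat\chi_0,\chi(0)).
\end{equation}
\end{enumerate}
Conversely, suppose that Assumption~\ref{as:obs} fails and $\mu>\|D\|$. Then, whatever the input, no estimator based on $u$ and $y$ achieves $\varrho(\hat\chi(t),\chi(t))=O(e^{-\mu t})$ along all solutions.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The gain of the direct observer is finite at all times, but it may grow without bound if the trajectory or the input does. When both are bounded, the filter has a bounded gain and tolerates noise. To state this, extend $B$ smoothly to a neighborhood of $Y$.

\begin{proposition}\label{prop:noise}
Under the hypotheses of Theorem~\ref{th:main}(a), fix $P(0)\in\mathcal P$, a compact $\mathcal G\subset G$ and $\bar u>0$. There are $\varepsilon_0,k>0$ with the following property. Let $\chi(t)\in\mathcal G$ and $\|u(t)\|\le\bar u$ for all $t$. Drive \eqref{eq:filter}--\eqref{eq:riccati} by $u+n_u$ and $y+n_y$, where the noises are measurable and bounded by $\varepsilon\le\varepsilon_0$. Then, for every $\hat z(0)$, the solution exists for all $t\ge0$, $r(P)\le k$, and
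\[
\|\tilde z(t)\|\le\|P(0)^{-1}\|^{1/2}e^{-\mu t/2}\|\tilde z(0)\|+k\varepsilon .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

\subsection{Input-Dependent Drifts}\label{subsec:general}

When the drift varies, observability depends on the input, and \eqref{eq:emb} may be unobservable although \eqref{eq:sys} is observable. We then use the constraint $z\in\pi(G)$.

Fix any metric $\operatorname{dist}$ that induces the topology of $G$, and any set $\mathcal U$ of inputs $(\alpha,u)$. An \emph{estimator} is any rule that produces $\hat\chi(t)$ from a guess $\hat\chi_0$ and from the inputs and output on $[0,t]$. For $k\ge1$ and $\mu>0$, it is \emph{$(k,\mu)$-GES} if
\[
\operatorname{dist}(\hat\chi(t),\chi(t))\le ke^{-\mu t}\operatorname{dist}(\hat\chi_0,\chi(0))
\]
for all $t\ge0$, all guesses and all solutions with inputs in $\mathcal U$. The system is \emph{$(k,\mu)$-detectable} if
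\[
\operatorname{dist}(\chi_1(t),\chi_2(t))\le ke^{-\mu t}\operatorname{dist}(\chi_1(0),\chi_2(0))
\]
whenever two solutions have the same input in $\mathcal U$ and the same output on $[0,t]$.

With $F,f$ from Theorem~\ref{th:embedding}, integrate
\begin{equation}\label{eq:stat}
\dot\Xi=F\Xi,\quad\dot\zeta=F\zeta+f,\quad
\dot\Gamma=\Xi^\top C^\top C\,\Xi,\quad\dot b=\Xi^\top C^\top(y-C\zeta)
\end{equation}
from $\Xi(0)=I$ and zero initial values of $\zeta,\Gamma,b$. Integrate also $\Lambda_t$ in \eqref{eq:loglin}, which determines $\varphi_t$, and the solution $\chi^\circ$ of \eqref{eq:sys} with $\chi^\circ(0)=I$. Put
\[
\mathcal X_t:=\{X\in G:\ \Gamma(t)\pi(X)=b(t)\}.
\]
Choose $X_t\in\mathcal X_t$ with $\operatorname{dist}(\hat\chi_0,X_t)\le2\operatorname{dist}(\hat\chi_0,\mathcal X_t)$, and output
\begin{equation}\label{eq:recon3}
\hat\chi(t)=\varphi_t(X_t)\chi^\circ(t).
\end{equation}

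\begin{theorem}\label{th:general}
For $t>0$, $\mathcal X_t$ is exactly the set of initial states that produce the measured output on $[0,t]$. If some estimator is $(k,\mu)$-GES, then the system is $(k,\mu)$-detectable. If the system is $(k,\mu)$-detectable, then the finite-dimensional observer \eqref{eq:stat}--\eqref{eq:recon3} is $(3k,\mu)$-GES.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\begin{remark}
Unlike \eqref{eq:filter}--\eqref{eq:riccati}, the equations \eqref{eq:stat} do not forget old data and must be initialized as stated. We claim no noise tolerance for this observer.
\end{remark}

\subsection{Comparison with Invariant Filtering}

For a constant drift, the rank condition of the InEKF is observability of $(D,H)$. Assumption~\ref{as:obs} adds only $S=\{I\}$. This addition is unavoidable: for $X\in S$, the solutions $\chi$ and $X\chi$ have the same output and stay at the constant distance $|X|_G$. So the observability gap of \cite[Th.~3]{LS} comes from the choice of embedding, and global convergence does not require it.

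As for linear systems, observability corresponds to arbitrary rates and detectability to some rate.

\begin{corollary}\label{cor:detect}
Let the drift be constant. An estimator with $\varrho(\hat\chi(t),\chi(t))\to0$ along all solutions exists if and only if $(D,H)$ is detectable and $S=\{I\}$. In that case the observer \eqref{eq:stat}--\eqref{eq:recon3} with $\operatorname{dist}=\varrho$ satisfies \eqref{eq:kexp} for some $\mu>0$ and every $R$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:detect}.\end{proof}

\section{Application to Matrix and Two-Frame Systems}\label{sec:applications}

\subsection{The Class of Liu and Shen}

For \eqref{eq:LSclass}, the barrier filter can also be run on the embedding $Z=\chi^{-1}\K$ of \cite{LS}. By the Cayley--Hamilton theorem, $A\K=\K\bar A$ for a block companion matrix $\bar A$. Hence
\begin{equation}\label{eq:LSemb}
\dot Z=(A-u)Z-Z\bar A,\qquad y=ZJ,
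\end{equation}
where $J$ is the first block column of the identity.

\begin{proposition}\label{prop:LS}
Consider \eqref{eq:LSclass}, with $G$ not necessarily connected. Suppose that for some $\beta>0$,
\begin{equation}\label{eq:inj}
\|(\chi_1^{-1}-\chi_2^{-1})\K\|_F\ge\beta\|\chi_1^{-1}-\chi_2^{-1}\|_F\qquad(\chi_1,\chi_2\in G).
\end{equation}
This holds in particular if $\rank\K=d_y$. For any $\mu>0$, $N\ge2d_y$ and locally bounded input, the direct observer built on the vectorization of \eqref{eq:LSemb} satisfies
\[
\|\hat\chi(t)^{-1}-\chi(t)^{-1}\|_F\le\frac{4\|\K\|}{\beta}\,e^{-\mu t}\,\|\hat\chi_0^{-1}-\chi(0)^{-1}\|_F .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:LS}.\end{proof}

\subsection{Two-Frame Systems}

A two-frame group consists of the matrices $\left[\begin{smallmatrix}Q&T\\0&I_h\end{smallmatrix}\right]$ with $Q\in\SO(l)$, $l\ge2$, and $T\in\R^{l\times h}$. Here $d_y=l+h$. Let $\overline\K$ be the first $l$ rows of $\K$ and $\underline\K$ the last $h$ rows.

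\begin{proposition}\label{prop:TFG}
For \eqref{eq:LSclass} on a two-frame group, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rank\underline\K=h$ and $\rank\K\ge d_y-1$;
\item[(ii)] \eqref{eq:inj} holds for some $\beta>0$;
\item[(iii)] the system is observable.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:TFG}.\end{proof}

Proposition~\ref{prop:LS} thus covers every observable two-frame system of the form \eqref{eq:LSclass}. Since $\rank\underline\K=h$, an exact minimizer in \eqref{eq:recon} is obtained from one singular value decomposition \cite{Umeyama}, \cite[Lemma~3]{LS}.

As an example, consider inertial navigation with gravity $g_0$ and two landmarks $d_1,d_2\in\R^3$. The column space of $\K$ in $\R^5$ is spanned by $(d_1,1,0)$, $(d_2,1,0)$, $(0,0,1)$ and $(g_0,0,0)$. The condition $\rank\K=5$ always fails, but (i) holds whenever $(d_1-d_2)\times g_0\ne0$.

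\subsection{Projective Measurements}

Let $G=\mathrm{SL}(3,\R)$, $g(\chi)=A\chi-\chi A$ and $y=\chi^{-1}d/\|\chi^{-1}d\|$ with $\|d\|=1$. This nonlinear action on the sphere arises in homography estimation.

Suppose that $d,Ad,A^2d$ are independent. If $\varphi_t(X)=e^{tA}Xe^{-tA}$ fixes the ray of $d$ for $t$ in an interval, then each $e^{-tA}d$ is an eigenvector of $X$. The eigenvalue is continuous in $t$, hence constant, and these vectors span $\R^3$. So $X$ is scalar, and $\det X=1$ gives $X=I$. The system is therefore observable, and Theorem~\ref{th:main} recovers all eight degrees of freedom from one direction.

\section{Conclusion}

The output and the body-frame drift turn every linear observed system on a connected Lie group into an LTV system with output injection. For a constant drift, observability alone then gives a Kalman-type observer that converges globally at any prescribed rate. For an input-dependent drift, the same coordinates give a finite-dimensional observer that is GES whenever any estimator is. We leave open a noise-tolerant version of the latter observer, global estimation of input biases, and efficient reconstruction on general groups.

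\appendices

\section{Proof of Theorem~\ref{th:embedding}}\label{app:embedding}

We first check that $\{c,c'\}$ is a cocycle. Put $a=\Ad_{\chi_2}^{-1}c(\chi_1)$ and $b=c(\chi_2)$, and define $a',b'$ in the same way from $c'$. By \eqref{eq:cocycle},
\[
\{c,c'\}(\chi_1\chi_2)=(D+\ad_b)a'-(D'+\ad_{b'})a+[a,a']+\{c,c'\}(\chi_2).
\]
By \eqref{eq:conj}, $(D+\ad_b)\Ad_{\chi_2}^{-1}=\Ad_{\chi_2}^{-1}D$, and likewise for $D'$. The first three terms therefore add up to $\Ad_{\chi_2}^{-1}\{c,c'\}(\chi_1)$, as required.

Along a solution, $\dot\chi=\chi v$ with $v=u+\sum_j\alpha_j\xi_j$. Then $\frac{\mathrm d}{\mathrm dt}\chi^{-1}=-v\chi^{-1}$, so $\dot y=B(y)v$. By \eqref{eq:dc},
\[
\dot\xi_k=D_kv+[\xi_k,v]=D_ku+[\xi_k,u]+\sum_j\alpha_j\big(D_k\xi_j+[\xi_k,\xi_j]\big).
\]
The last bracket equals $D_j\xi_k+\{c_k,c_j\}(\chi)=D_j\xi_k+\sum_l\gamma_{kj}^l\xi_l$. This proves \eqref{eq:emb}.

The $\xi_k$ solve a linear equation that does not involve $y$, so $v$ is bounded on bounded intervals. Hence $|\chi|_G$ is bounded on bounded intervals, and the solution exists for all $t\ge0$. \hfill$\square$

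\section{Proof of Lemma~\ref{lm:gramian}}\label{app:gramian}

Let $M_\chi:T_dY\to\R^m$ be the differential at $d$ of $y\mapsto\chi^{-1}\cdot y$. It is injective and smooth in $\chi$. Differentiating $\exp(-sv)\chi^{-1}\cdot d=\chi^{-1}\exp(-s\Ad_\chi v)\cdot d$ at $s=0$ gives
\[
B(\chi^{-1}\cdot d)=M_\chi H\Ad_\chi .
\]

Let $(a,b)$ solve the homogeneous system $\dot a=B(y)b$, $\dot b=(D-\ad_u)b$. By \eqref{eq:conj},
\[
\frac{\mathrm d}{\mathrm ds}(\Ad_\chi b)=\Ad_\chi\big([\xi+u,b]+Db-[u,b]\big)=D\Ad_\chi b .
\]
With $\eta:=\Ad_{\chi(t)}b(t)$ we obtain
\begin{equation}\label{eq:adot}
\dot a(s)=M_{\chi(s)}He^{(s-t)D}\eta .
\end{equation}
The quadratic form $\mathcal O(t,\delta)$, evaluated at $(a(t),b(t))$, equals $\int_{t-\delta}^t\|a\|^2\mathrm ds$. If $\eta\ne0$ is unobservable for $(D,H)$ and $a(t)=0$, then $a\equiv0$. This proves the first claim.

Now let $(D,H)$ be observable and $\delta\le1$. The positive constants $\kappa_i$, and those implicit in $O(\cdot)$, depend only on the system, $\mathcal G$ and $\bar u$. For $\tau\in[0,1]$ define the $T_dY$-valued polynomial
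\[
p(\tau)=\sum_{k<\nu}\frac{(-\delta\tau)^k}{k!}HD^k\eta .
\]
All norms on polynomials of bounded degree are equivalent. By the definition of $\nu$, this gives $\|p\|_\infty\ge\kappa_1\delta^{\nu-1}\|\eta\|$. Hence
\[
He^{-\delta\tau D}\eta=p(\tau)+O(\delta^\nu\|\eta\|)=p(\tau)+O(\delta\|p\|_\infty).
\]
The curve $\chi$ has bounded speed in $\mathcal G$, so $M_{\chi(t-\delta\tau)}=M_{\chi(t)}+O(\delta)$. Integrating \eqref{eq:adot} gives
\[
a(t-\delta\tau)=\tilde p(\tau)+O(\delta^2\|p\|_\infty),\qquad
\tilde p(\tau):=a(t)-\delta M_{\chi(t)}\int_0^\tau p .
\]

The polynomial $\tilde p$ has degree at most $\nu$, and $M_\chi$ is uniformly injective on $\mathcal G$. By equivalence of norms again,
\[
\|\tilde p\|_{L^2(0,1)}\ge\kappa_2\big(\|\tilde p(0)\|+\|\tilde p'\|_\infty\big)\ge\kappa_3\big(\|a(t)\|+\delta\|p\|_\infty\big).
\]
For $\delta\le\delta_0$ with $\delta_0$ small, the remainder is at most half of the right side. Since $\Ad_\chi^{-1}$ is bounded on $\mathcal G$,
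\[
\int_{t-\delta}^t\|a\|^2\mathrm ds\ge\frac{\kappa_3^2}4\,\delta\big(\|a(t)\|+\kappa_1\delta^\nu\|\eta\|\big)^2
\ge\kappa\,\delta^{2\nu+1}\|(a(t),b(t))\|^2 .
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lm:obs}}\label{app:obs}

By \eqref{eq:cocycle}, $\pi(X\chi)=\pi(\chi)$ if and only if $X\in S$. This proves the injectivity claim. Next,
\[
\mathrm d\pi_\chi(v\chi)=(M_\chi Hv,\ \Ad_\chi^{-1}Dv).
\]
If $Hv=0$, then $\exp(sv)$ fixes $d$ for all $s$. If $Dv=0$, then $c(\exp sv)=0$ by \eqref{eq:dc}. Therefore
\begin{equation}\label{eq:kerker}
S=\{I\}\ \Longrightarrow\ \ker H\cap\ker D=0,
\end{equation}
and in that case $\pi$ is an immersion.

Let $\mathfrak n$ be the unobservable subspace of $(D,H)$, and put
\[
\mathcal N:=\{X\in G:\ X\cdot d=d,\ c(X)\in\mathfrak n\}.
\]
Shift time so that the interval is $[0,T]$. Two solutions with $\chi_1(0)\chi_2(0)^{-1}=X$ have the same output at time $s$ if and only if $w(s):=\varphi_s(X)^{-1}\cdot d$ equals $d$. Theorem~\ref{th:embedding} with $u=0$ gives
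\begin{equation}\label{eq:free}
c(\varphi_s(X))=e^{sD}c(X),\qquad\dot w=B(w)e^{sD}c(X).
\end{equation}
If $w=d$ on $[0,T]$, then $X\cdot d=d$ and $He^{sD}c(X)=0$ there, so $X\in\mathcal N$. If $X\in\mathcal N$, then $w\equiv d$ for all $s$, by uniqueness of solutions. So the outputs agree on $[0,T]$ if and only if $X\in\mathcal N$, and they then agree forever.

Under Assumption~\ref{as:obs}, $\mathfrak n=0$ and $\mathcal N=S=\{I\}$. In general $\mathcal N$ contains $S$. It also contains $\exp\mathfrak n$, because $\varphi_s(\exp\eta)=\exp(e^{sD}\eta)$ fixes $d$ for $\eta\in\mathfrak n$. Hence $\mathcal N\ne\{I\}$ if Assumption~\ref{as:obs} fails. \hfill$\square$

\section{Proof of Lemma~\ref{lm:barrier}}\label{app:barrier}

We work on the maximal subinterval of $[0,T)$ on which $P\in\mathcal P$ exists. The matrix $W=P^{-1}$ obeys
\begin{equation}\label{eq:Wdot}
\dot W=-2\lambda W-F^\top W-WF+rC^\top C .
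\end{equation}
With $\Psi(s,t):=\exp(-\int_s^t\lambda)\,\Phi(s,t)$, this integrates to
\begin{equation}\label{eq:W}
W(t)=\Psi(0,t)^\top W(0)\Psi(0,t)+\int_0^tr(P(s))\,\Psi(s,t)^\top C^\top C\,\Psi(s,t)\,\mathrm ds .
\end{equation}
Let $\gamma(t):=1-\|P(t)\|$, so that $r\ge\gamma^{-N}$. Since $0\prec P\prec I$, \eqref{eq:riccati} gives $\dot P\preceq\ell I$. Thus
\begin{equation}\label{eq:gap}
\gamma(s)\le\gamma(t)+\ell(t-s)\qquad(s\le t).
\end{equation}

Suppose that $\gamma(t)\le\ell\delta$ at some time $t$. Since $\gamma(0)>2\ell\delta$, \eqref{eq:gap} forces $t>\delta$. It also gives $\gamma\le2\ell\delta$, and hence $r\ge(2\ell\delta)^{-N}$, on $[t-\delta,t]$. Using $2\lambda\le\ell$, \eqref{eq:W} and \eqref{eq:barriercond},
\[
W(t)\succeq(2\ell\delta)^{-N}e^{-\ell\delta}\,\mathcal O(t,\delta)\succ2I .
\]
Then $\gamma(t)>1/2>\ell\delta$, a contradiction.

So $\gamma>\ell\delta$ throughout, and $r\le\bar r:=(\ell\delta)^{-N}\operatorname{tr}I$. By the choice of $\lambda$, $\|\Psi(s,t)\|\le e^{-\mu(t-s)}$ for $s\le t$. Then \eqref{eq:W} gives $\|W\|\le\bar w:=\|W(0)\|+\bar r/(2\mu)$. We conclude that
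\[
\bar w^{-1}I\preceq P\preceq(1-\ell\delta)I .
\]
This is a compact subset of $\mathcal P$, so the solution extends to all of $[0,T)$. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Part (a).} Fix $T<\infty$. On $[0,T]$ the true trajectory lies in a compact set, and $u$ and $F$ are bounded. Since $N>2\nu+1$, Lemma~\ref{lm:gramian} gives \eqref{eq:barriercond} for all small $\delta$. By Lemma~\ref{lm:barrier}, $P$ exists on $[0,T)$. So does $\hat z$, whose equation is linear. As $T$ is arbitrary, the filter exists for all $t\ge0$.

By Theorem~\ref{th:embedding}, $\dot{\tilde z}=(F-rPC^\top C)\tilde z$. For $V=\tilde z^\top P^{-1}\tilde z$, \eqref{eq:Wdot} gives
\begin{equation}\label{eq:Vdot}
\dot V=-2\lambda V-r\|C\tilde z\|^2 .
\end{equation}
Put $\rho:=V(0)^{1/2}$. Since $P\prec I$, $\lambda\ge\mu$ and $r\ge1$,
\begin{equation}\label{eq:zbound}
\|\tilde z(t)\|\le\rho e^{-\mu t},\qquad\sigma(t)\le\rho e^{-\mu t}.
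\end{equation}
The first inequality is the claimed bound on the filter.

A point satisfying \eqref{eq:recon} exists if $\sigma(t)>0$. At $t=0$ the point $\hat\chi_0$ qualifies. If $t>0$ and $\sigma(t)=0$, then $C\tilde z=0$ and $\dot{\tilde z}=F\tilde z$ on $[0,t]$. Lemma~\ref{lm:gramian} then gives $\tilde z(t)=0$, and $\chi(t)$ qualifies.

The infimum in \eqref{eq:recon} is at most $\|\tilde z\|$. Hence
\[
\varrho_\pi(\hat\chi,\chi)\le2\|\tilde z\|+\sigma\le3\rho e^{-\mu t}.
\]
For the direct observer $\rho=\frac43\varrho_\pi(\hat\chi_0,\chi(0))$, which proves \eqref{eq:ges}.

\emph{Part (b).} Let $E:=\chi\bar\chi^{-1}$. Differentiating $\chi=E\bar\chi$ and using \eqref{eq:ref} and group-linearity gives
\[
\dot E=g(E)-E\hat\xi,\qquad\bar\chi\cdot y=E^{-1}\cdot d .
\]
So $E$ solves \eqref{eq:sys} with input $-\hat\xi$, and the filter is driven by the input and output of this solution. The equations for $(E,\hat z,P)$ are autonomous and locally Lipschitz, and they contain neither $u$ nor $\chi$.

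Let $[0,T)$ be their maximal interval of existence. On it, \eqref{eq:Vdot} holds for $\tilde z=\hat z-\pi(E)$, so $\|\tilde z\|\le\rho e^{-\mu t}$ with $\rho=\frac43\|\pi(E(0))-\pi(I)\|$. If $|E(0)|_G\le R$, then $\rho\le k'_R|E(0)|_G$, because $\pi$ is Lipschitz on compact sets.

Up to sign, the velocity $E^{-1}\dot E=c(E)-\hat\xi$ is a component of $\tilde z$. Therefore
\begin{equation}\label{eq:Ebound}
|E(t)|_G\le|E(0)|_G+\rho/\mu .
\end{equation}
Thus $E$, $\hat z$, the input $-\hat\xi$ and $F$ stay in compact sets that depend only on $R$. Lemmas~\ref{lm:gramian} and~\ref{lm:barrier} now apply with a single $\delta$ on all of $[0,T)$. So $P$ stays in a compact subset of $\mathcal P$ that depends only on $R$. Hence $T=\infty$, $r(P)$ is bounded, and $\bar\chi=E^{-1}\chi$ exists for all time.

Comparing the cost in \eqref{eq:recon2} at $\hat E$ and at $E$ gives
\[
\|\hat z-\pi(\hat E)\|+e^{-\mu t}|\hat E|_G\le e^{-\mu t}\big(\rho+|E|_G\big).
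\]
Consequently
\[
|\hat E|_G\le\rho+|E|_G,\qquad\varrho_\pi(\hat E,E)\le e^{-\mu t}\big(2\rho+|E|_G\big).
\]
By the first inequality, $E$ and $\hat E$ lie in a compact set that depends only on $R$. On that set $\varrho\le k''_R\varrho_\pi$, by Lemma~\ref{lm:obs}. Finally, $\varrho(\hat\chi,\chi)=\varrho(\hat E,E)$ by right-invariance, and $|E(0)|_G=\varrho(\hat\chi_0,\chi(0))$. Together with \eqref{eq:Ebound} and the bound on $\rho$, this proves \eqref{eq:kexp}.

\emph{Converse.} By Appendix~\ref{app:obs} there is $X\ne I$ in $\mathcal N$. For any input, the solutions starting from $X$ and from $I$ have the same output, so an estimator returns the same estimate for both. Their distance at time $t$ is $|\varphi_t(X)|_G$. The automorphism $\varphi_t^{-1}$ has differential $e^{-tD}$, so it multiplies left-invariant lengths by at most $e^{\|D\|t}$. Thus $|\varphi_t(X)|_G\ge e^{-\|D\|t}|X|_G$. The two estimation errors cannot both be $O(e^{-\mu t})$ when $\mu>\|D\|$. \hfill$\square$

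\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Let $F',f'$ be the coefficients \eqref{eq:Ff} computed from the noisy signals. They differ from $F,f$ by $O(\varepsilon)$, uniformly in time. Let $L-1$ be a bound for $\|F\|$ in terms of $\mathcal G$ and $\bar u$.

By Lemma~\ref{lm:gramian}, we can fix $\delta$ so that \eqref{eq:barriercond} holds for $F$ on $[0,\infty)$ with the lower bound on $\mathcal O$ doubled. By Gronwall's inequality, the Gramians of $F'$ and $F$ over windows of this fixed length differ by $O(\varepsilon)$. For small $\varepsilon_0$, Lemma~\ref{lm:barrier} therefore applies to $F'$, and $r$ and $P^{-1}$ are uniformly bounded. This step does not involve $\hat z$.

Put $\Delta:=(F'-F)z+f'-f$. It is $O(\varepsilon)$, because $z=\pi(\chi)$ is bounded. In place of \eqref{eq:Vdot} we have
\[
\dot V=-2\lambda V-r\|C\tilde z\|^2+2r\,n_y^\top C\tilde z+2\tilde z^\top P^{-1}\Delta
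\le-\mu V+r\|n_y\|^2+\mu^{-1}\Delta^\top P^{-1}\Delta .
\]
The last two terms are $O(\varepsilon^2)$. Integrating and using $\|\tilde z\|^2\le V$ proves the claim. \hfill$\square$

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

By Theorem~\ref{th:embedding}, $y=C(\Xi\pi(\chi(0))+\zeta)$, so $b=\Gamma\pi(\chi(0))$. For $t>0$ it follows that $X\in\mathcal X_t$ if and only if
\begin{equation}\label{eq:consistent}
y=Cz^X\ \text{ on }[0,t],\qquad\text{where }z^X:=\Xi\,\pi(X)+\zeta .
\end{equation}
Let $\chi^X$ be the solution of \eqref{eq:sys} from $X$, and let $y^X$ be its output. If $y^X=y$ on $[0,t]$, then $\pi(\chi^X)$ and $z^X$ solve the same linear initial value problem, and \eqref{eq:consistent} holds.

Conversely, assume \eqref{eq:consistent}. The equations for the $\xi_k$ in \eqref{eq:emb} do not contain $y$, so the $\xi_k$-component of $z^X$ is $c_k(\chi^X)$. The first equation of \eqref{eq:emb} then reads
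\[
\dot y=B(y)\Big(u+\sum_j\alpha_jc_j(\chi^X)\Big),\qquad y(0)=X^{-1}\cdot d .
\]
The output $y^X$ solves the same initial value problem on $Y$, so $y=y^X$ on $[0,t]$. This proves the first claim.

Suppose that an estimator is $(k,\mu)$-GES, and let $\chi_1,\chi_2$ have the same data on $[0,t]$. Run the estimator with the guess $\chi_1(0)$. The GES bound along $\chi_1$ forces $\hat\chi(t)=\chi_1(t)$. The bound along $\chi_2$ is then the detectability inequality.

Finally, let the system be $(k,\mu)$-detectable. The set $\mathcal X_t$ is closed and contains $\chi(0)$. So $X_t$ exists, and
\begin{equation}\label{eq:three}
\operatorname{dist}(X_t,\chi(0))\le3\operatorname{dist}(\hat\chi_0,\chi(0)).
\end{equation}
The estimate \eqref{eq:recon3} equals $\chi^{X_t}(t)$. For $t>0$, detectability applied to $\chi^{X_t}$ and $\chi$ gives the $(3k,\mu)$ bound. For $t=0$ we have $\mathcal X_0=G$ and $\hat\chi(0)=\hat\chi_0$. \hfill$\square$

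\section{Proof of Corollary~\ref{cor:detect}}\label{app:detect}

We use $\mathfrak n$ and $\mathcal N$ from Appendix~\ref{app:obs}. If a convergent estimator exists, then $\varphi_t(X)\to I$ for every $X\in\mathcal N$. The points of $S$ are fixed by $\varphi_t$, so $S=\{I\}$.

For $\eta\in\mathfrak n$, \eqref{eq:free} shows that $c(\exp s\eta)$ lies in the stable subspace of $D$ for every $s$. Differentiating at $s=0$ shows that $D\eta$ lies there too. By \eqref{eq:kerker}, $D$ is injective on $\mathfrak n$, so $D\mathfrak n=\mathfrak n$. Hence $\mathfrak n$ is contained in the stable subspace, which means that $(D,H)$ is detectable.

Conversely, let $S=\{I\}$ and $\|e^{tD}\eta\|\le k_0e^{-\mu t}\|\eta\|$ on $\mathfrak n$, with $\mu>0$. For $X\in\mathcal N$, the curve $\varphi_t(X)$ has left-invariant speed $\|e^{tD}c(X)\|$, by \eqref{eq:free}. It has finite length, so it converges. Its limit fixes $d$ and is a zero of $c$, hence equals $I$. Therefore
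\[
|\varphi_t(X)|_G\le\frac{k_0}{\mu}e^{-\mu t}\|c(X)\| .
\]
For $t>0$ apply this to $X=X_t\chi(0)^{-1}$, which lies in $\mathcal N$ by Theorem~\ref{th:general}. The left side is $\varrho(\hat\chi(t),\chi(t))$. By \eqref{eq:three}, $|X|_G\le3\varrho(\hat\chi_0,\chi(0))$. Since $c(I)=0$ and $c$ is Lipschitz on compact sets, \eqref{eq:kexp} follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:LS}}\label{app:LS}

Let $\psi(s,t)$ be the transition matrix of $A-u$. A solution of \eqref{eq:LSemb} has the output
\[
y(t-\delta\tau)=\psi(t-\delta\tau,t)\,Z(t)\,e^{\delta\tau\bar A}J .
\]
The matrices $Z(t)\bar A^jJ$, $0\le j<d_y$, are the block columns of $Z(t)$. So, for $\delta\le1$, the Taylor polynomial of degree $d_y-1$ of $\tau\mapsto Z(t)e^{\delta\tau\bar A}J$ has $L^2(0,1)$ norm at least $\kappa_1\delta^{d_y-1}\|Z(t)\|_F$. The remainder is $O(\delta^{d_y}\|Z(t)\|_F)$.

On a bounded time interval $\psi^{-1}$ is bounded, so $\mathcal O(t,\delta)\succeq\kappa\delta^{2d_y-1}I$ there for small $\delta$. Since $N\ge2d_y$, the proof of Theorem~\ref{th:main}(a) applies with $\pi(\chi)=\chi^{-1}\K$. It gives
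\[
\|(\hat\chi(t)^{-1}-\chi(t)^{-1})\K\|_F\le4e^{-\mu t}\|(\hat\chi_0^{-1}-\chi(0)^{-1})\K\|_F .
\]
Now apply \eqref{eq:inj} on the left and $\|X\K\|_F\le\|\K\|\,\|X\|_F$ on the right. \hfill$\square$

\section{Proof of Proposition~\ref{prop:TFG}}\label{app:TFG}

Let $\Pi$ be the orthogonal projector onto $\ker\underline\K$. Then $\rank\K=\rank\underline\K+\rank(\overline\K\Pi)$. Also, $\varphi_t(X)=e^{tA}Xe^{-tA}$ fixes $d$ on an interval if and only if $X\K=\K$. So (iii) says that $X\K=\K$ implies $X=I$. In particular, (ii) implies (iii).

Assume (i). Let $[\Delta Q\ \ \Delta T]$ be the first $l$ rows of $\chi_1^{-1}-\chi_2^{-1}$, where $\Delta Q=Q_1-Q_2$ with $Q_i\in\SO(l)$. The other rows vanish. Put $U=\Delta Q\,\overline\K+\Delta T\,\underline\K$.

The normal form of the rotation $Q_1^\top Q_2$ shows that the largest eigenvalue of $\Delta Q^\top\Delta Q$ has multiplicity at least two. The range of $\overline\K\Pi$ has dimension at least $l-1$, so it contains a unit eigenvector $x$ for this eigenvalue. Let $s_0$ be the least nonzero singular value of $\overline\K\Pi$. Since $U\Pi=\Delta Q\,\overline\K\Pi$,
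\[
\|\Delta Q\|=\|\Delta Q\,x\|\le\|U\Pi\|/s_0\le\|U\|/s_0 .
\]
Because $\underline\K$ has full row rank, the identity $\Delta T\,\underline\K=U-\Delta Q\,\overline\K$ also bounds $\|\Delta T\|$ by a fixed multiple of $\|U\|$. This proves (ii).

Suppose that (i) fails. If $\rank\underline\K<h$, take $Q=I$ and $T\ne0$ with $T\underline\K=0$. Otherwise $\rank(\overline\K\Pi)\le l-2$, and some rotation $Q\ne I$ fixes the range of $\overline\K\Pi$ pointwise. Then $(I-Q)\overline\K$ vanishes on $\ker\underline\K$, so it equals $T\underline\K$ for some $T$. In both cases $X=\left[\begin{smallmatrix}Q&T\\0&I\end{smallmatrix}\right]\ne I$ satisfies $X\K=\K$, and (iii) fails. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{LoS} A.~Barrau and S.~Bonnabel, ``Linear observed systems on groups,'' \emph{Systems \& Control Letters}, vol.~129, pp.~36--42, 2019.

\bibitem{TFG} A.~Barrau and S.~Bonnabel, ``The geometry of navigation problems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~2, pp.~689--704, 2023.

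\bibitem{InEKF} A.~Barrau and S.~Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp.~1797--1812, 2017.

\bibitem{AutoError} P.~van Goor and R.~Mahony, ``Autonomous error and constructive observer design for group affine systems,'' in \emph{Proc. IEEE CDC}, 2021, pp.~4730--4737.

\bibitem{Sync} P.~van Goor and R.~Mahony, ``Synchronous models and fundamental systems in observer design,'' arXiv:2505.19517, 2025.

\bibitem{Bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

\bibitem{Hybrid} M.~Wang and A.~Tayebi, ``Hybrid nonlinear observers for inertial navigation using landmark measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~12, pp.~5173--5188, 2020.

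\bibitem{Chang} D.~E. Chang, ``Design of globally exponentially convergent continuous observers for velocity bias and state for systems on real matrix groups,'' arXiv:1909.10179, 2019.

\bibitem{MinEnergy} P.~van Goor and R.~Mahony, ``Global minimum energy state estimation for embedded nonlinear systems with symmetry,'' arXiv:2409.08623, 2024.

\bibitem{LS} C.~Liu and Y.~Shen, ``Global observer design for a class of linear observed systems on groups,'' arXiv:2507.18493, 2025.

\bibitem{Hammouri} H.~Hammouri and J.~de Leon Morales, ``Observer synthesis for state-affine systems,'' in \emph{Proc. IEEE CDC}, 1990, pp.~784--785.

\bibitem{Besancon} G.~Besan\c{c}on and A.~\c{T}iclea, ``An immersion-based observer design for rank-observable nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~1, pp.~83--88, 2007.

\bibitem{Algebraic} R.~Ortega, A.~Bobtsov, A.~Pyrkin, and O.~Zarina, ``An algebraic observer for state-affine systems,'' arXiv:2609.24339, 2026.

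\bibitem{Funnel} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

\bibitem{Ayala} V.~Ayala, A.~Hacibekiro\u{g}lu, and E.~Kizil, ``Observability of general linear pairs,'' \emph{Computers \& Mathematics with Applications}, vol.~39, pp.~35--43, 2000.

\bibitem{GPEBO} R.~Ortega, A.~Bobtsov, N.~Nikolaev, J.~Schiffer, and D.~Dochain, ``Generalized parameter estimation-based observers: Application to power systems and chemical--biological reactors,'' \emph{Automatica}, vol.~129, art.~109635, 2021.

\bibitem{Batista} P.~Batista, C.~Silvestre, and P.~Oliveira, ``Globally exponentially stable attitude observer with Earth velocity estimation,'' \emph{Asian Journal of Control}, vol.~21, no.~4, 2019.

\bibitem{Umeyama} S.~Umeyama, ``Least-squares estimation of transformation parameters between two point patterns,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~13, no.~4, pp.~376--380, 1991.

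\end{thebibliography}

\end{document}
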